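# Approximate Convex Gate Sizing in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a faster approximation algorithm for continuous gate sizing with smooth convex delay and power functions. On a feasible instance it finds sizes that exceed the minimum power and the cycle time by a factor of at most $1+\epsilon$ each. Suppose that the technology constants, including the width, are fixed and that all functions and their gradients can be listed in linear time. Then the deterministic running time on a timing graph with $m$ edges is $m^{1+o(1)}\epsilon^{-1}$, up to logarithmic factors in $1/\epsilon$. The corresponding bound of Daboul, Hähnle, Held, and Schorr is $m\epsilon^{-3}$ times the logarithm of the number of paths, which is quadratic in $m$ in the worst case.**

**For the RC-delay model, our bound depends on the technology only through a power of the logarithm of the largest gate size. For general smooth convex delays, the number of gradient evaluations has the best dependence on $\epsilon$ that a deterministic algorithm can have, up to logarithmic factors.**

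***Index Terms*—Gate sizing, power optimization, approximation algorithms, multiplicative weights, minimum-cost flow**

## I. Introduction

Gate sizing trades the power consumption of a circuit against the delays of its signal paths. With continuous sizes and RC delays it is a convex problem after a change of variables [11]. The classical approaches are geometric programming with interior point methods [20], [2] and Lagrangian relaxation [5].

Daboul, Hähnle, Held, and Schorr [9] obtained a polynomial bound with cheap iterations by applying min-max resource sharing [18]. Their main result [9, Theorem 6] approximates the minimum power and all timing constraints within $1+\epsilon$ in time

$$
\mathcal O\Big(u_{\max}^2\hat K\rho\,\hat U\cdot T_{grad}\cdot\epsilon^{-3}\log|\mathscr P|\,\log\frac{\log\hat U}{\epsilon}\Big). \tag{1}
$$

Here $\mathscr P$ is the set of signal paths and $T_{grad}$ is the time for one gradient of the Lagrange function. The technology constants $u_{\max},\hat K,\hat U$ and the width $\rho$ are defined in Section III. A variant with edge resources replaces $\rho\,\hat U\log|\mathscr P|$ by $m\log m$, where $m$ is the size of the timing graph [9, Theorem 11], [21]. We know of no later improvement of these bounds.

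Both bounds can be quadratic in $m$, since a chain of reconvergent subcircuits has $\log|\mathscr P|=\Theta(m)$. Both are cubic in $1/\epsilon$, since about $\epsilon^{-2}$ Lagrangian subproblems are solved with $\epsilon^{-1}$ steps each. For a natural class of resource sharing algorithms, Blankenburg [1] showed that the factor $\epsilon^{-2}$ cannot be avoided.

Better rates are known for related problems. Sherman [22] solves bilinear games between a box and a simplex in about $\epsilon^{-1}$ iterations by coupling a quadratic regularizer with an entropy. Jambulapati and Tian [16] simplified the iterations. Chen, Graur, and Sidford [6] combined the technique with almost-linear time flow algorithms [7], [3] to approximate multicommodity flows. In these works the two players interact through a fixed matrix, whereas delays are nonlinear.

The methods of Doikov and Nesterov [10] and Vladarean et al. [24] handle nonlinear functions with $\mathcal O(\epsilon^{-1})$ linearizations. Applied to gate sizing, they solve a linear program with all timing constraints in each step. The accelerated variant in [24] saves linearizations, but its bound involves the Euclidean diameter and it still solves these linear programs.

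In this paper we make a single primal-dual step per linearization. We use a regularizer of Sherman's form, rebuild it from the current gradients in every step, and show that its total change is small. In addition, we replace the entropy of the path weights by an entropy of the edge weights, in which each edge counts in proportion to its sensitivity to sizing. The range of this entropy is logarithmic in $m$, however many paths there are. Our contributions, for feasible instances, are:

- An algorithm with elementary iterations for smooth convex delays. It replaces $\epsilon^{-3}$ in (1) by $\epsilon^{-1}$, and the product $u_{\max}^2\hat K\rho\,\hat U$ by the sum $u_{\max}^2\hat K+\rho+\hat U$ (Theorem 7a).
- A variant based on minimum-cost flows that also replaces $\log|\mathscr P|$ by $m^{o(1)}$ and logarithmic factors (Theorem 7b).
- For posynomial delays of bounded degree, bounds that are independent of the width and polylogarithmic in $u_{\max}$ (Theorem 9).
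- A lower bound of $\Omega(1/(\epsilon\log(1/\epsilon)))$ gradient evaluations for deterministic algorithms and general smooth convex delays, adapted from Guzmán and Nemirovski [12] (Theorem 10).

Our algorithm reads the gradients of the individual delay functions, while [9] needs only a weighted sum of them. For RC delays with bounded fan-out, both take linear time.

Section II states the problem, and Section III presents the algorithm and its analysis. Section IV proves the lower bound. Section V compares our bounds and assumptions with those of [9], including the norm in which smoothness is measured.

## II. Problem formulation

Let $\mathcal G$ be a set of $n$ gates and $X\subseteq\mathbb R^{\mathcal G}$ the set of allowed size vectors. The timing graph $G=(V,E)$ is acyclic and has no isolated vertices. We write $\mathscr P$ for the set of its maximal paths, regarded as edge sets. We put $m:=|E|+1$ and assume $n\le m$. Given a cycle time $T>0$, the problem is

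$$
\begin{aligned}
\min\quad & power(y):=\sum_{g\in\mathcal G}power_g(y_g)\\
\text{s.t.}\quad & \sum_{e\in P}delay_e(y)\le T\qquad\forall\,P\in\mathscr P,\\
& y\in X .
\end{aligned}\tag{2}
$$

Throughout the paper, (2) is feasible and has optimum value $B^\star$, and $0<\epsilon\le1$. An *$\epsilon$-solution* is a vector $y\in X$ with power at most $(1+\epsilon)B^\star$ and all path delays at most $(1+\epsilon)T$. This is the guarantee of [9].

An *evaluation* at $y$ lists the values and the sparse gradients of $power$ and of all functions $delay_e$. We denote its time by $T_{jac}\ge m$. Real arithmetic and elementary functions have unit cost.

## III. Continuous gate sizing

We call a gradient $\nabla\varphi$ *$K$-Lipschitz* if $\|\nabla\varphi(y)-\nabla\varphi(y')\|_1\le K\|y-y'\|_\infty$ for all $y,y'$. Our assumptions are numbered as in [9].

- **A1** $X=[l,u]$ with $1\le l\le u$. We put $u_{\max}:=\max_g u_g$.
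- **A2** Each $delay_e$ is convex. Each $power_g$ is positive, convex, and nondecreasing.
- **A3** $power(u)\le\hat U\cdot power(l)$.
- **A4** $\nabla power$ is $K_P$-Lipschitz.
- **A5** Each $\nabla delay_e$ is $K_D$-Lipschitz.
- **A6** Each $delay_e$ is at least $d_{\min}>0$ on $X$.

Let $\rho\ge1$ be such that no path delay exceeds $\rho T$ on $X$. The width defined in [9], taken for any feasible power budget, has this property. These constants are given to the algorithm. We set

$$
\hat K:=\max\Big\{\frac{K_P}{power(l)},\frac{K_D}{d_{\min}}\Big\},\qquad
\Lambda:=\rho+\hat U+\hat Ku_{\max}^2 .
$$

### A. Gate Sizing as a Game between Sizes and Flows

We parametrize $X$ by the cube $Q:=[-1,1]^{\mathcal G}$ through

$$
y_g(x):=\frac{l_g+u_g}{2}+\frac{u_g-l_g}{2}\,x_g. \tag{3}
$$

Fix a power budget $B\ge power(l)$. We add to $G$ an edge $e_0$ between two new vertices, which forms a maximal path of its own. Let $\bar E$ and $\bar{\mathscr P}$ be the enlarged sets of edges and maximal paths, so that $|\bar E|=m$. Define $d:Q\to\mathbb R^{\bar E}$ by

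$$
d_e(x):=\frac{delay_e(y(x))}{T}\quad(e\in E),\qquad d_{e_0}(x):=\frac{power(y(x))}{B},
$$

and let $J(x)\in\mathbb R^{\bar E\times\mathcal G}$ be its Jacobian. Up to the end of Section III-D we use only that each $d_e$ is nonnegative, convex, and continuously differentiable.

Let $\mathcal F$ be the convex hull of the incidence vectors of the paths in $\bar{\mathscr P}$. This is the polytope of flows of total value one from the sources to the sinks. Absolute values and squares of vectors and matrices are taken entrywise. For $v\in\mathbb R^{\bar E}$ and $W\in\mathbb R^{\bar E\times\mathcal G}$ we define the *path norms*

$$
\|v\|:=\max_{P\in\bar{\mathscr P}}\sum_{e\in P}|v_e|,\qquad \|W\|:=\big\|\,|W|\mathbf 1\,\big\| .
$$

A longest path computation yields $\|v\|$ in time $\mathcal O(m)$. For $f\in\mathcal F$ we have

$$
|f^\top v|\le\|v\|,\qquad |f^\top Wz|\le\|W\|\,\|z\|_\infty. \tag{4}
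$$

The budget and all timing constraints hold at $x$ exactly if

$$
F(x):=\|d(x)\|=\max_{f\in\mathcal F}f^\top d(x)
$$

is at most one. We will reduce an upper bound $1+\Delta$ on $F$ in phases. A number $L\ge\max\{1,\Delta\}$ is *valid for* $\Delta>0$ if

$$
\|J(x)\|\le L\quad\text{and}\quad\|J(x')-J(x)\|\le L\|x'-x\|_\infty \tag{5}
$$

for all $x,x'\in Q$ with $F(x)\le1+2\Delta$ and $\|x'-x\|_\infty\le\Delta/L$.

For $w\in\mathbb R^{\bar E}_{\ge0}$ we compare flows by

$$
D_w(f,f'):=\sum_{e\in\bar E}w_e\Big(\sqrt{f_e}-\sqrt{f'_e}\Big)^2 .
$$

As a squared Euclidean distance, it satisfies

$$
D_w(f,f'')\le2D_w(f,f')+2D_w(f',f''). \tag{6}
$$

The following inequality bounds the interaction between a change of the flow and a change of the sizes. It plays the role that area convexity plays in [22].

**Lemma 1.** *Let $A\in\mathbb R_{\ge0}^{\bar E\times\mathcal G}$, $w=A\mathbf 1$, $f,f'\in\mathcal F$, and $\|\zeta\|_\infty\le2$. Then*

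$$
|f'-f|^\top A|\zeta|\le5D_w(f',f)+\tfrac13f^\top A\zeta^2 .
$$

*Proof.* Edges with $w_e=0$ contribute nothing. For any other edge put $a:=(A|\zeta|)_e$ and $r:=|\sqrt{f'_e}-\sqrt{f_e}|$. Then $a\le2w_e$, and $a^2\le w_e(A\zeta^2)_e$ by the Cauchy–Schwarz inequality. Since $|f'_e-f_e|\le r^2+2r\sqrt{f_e}$, we get

$$
a|f'_e-f_e|\le2w_er^2+2ra\sqrt{f_e}\le5w_er^2+\frac{a^2f_e}{3w_e}\le5w_er^2+\tfrac13f_e(A\zeta^2)_e .
$$

Summing over the edges proves the claim. □

### B. Computing the Edge Weights

The edge weights in our algorithm are flows that approximately maximize a linear function plus an entropy. A *flow oracle of range $H\ge1$* has two parts. The first is a family of functions $h_w:\mathcal F\to\mathbb R_{\ge0}$, indexed by $w\in\mathbb R^{\bar E}_{\ge0}$, with

$$
h_0=0,\qquad |h_w(f)-h_{w'}(f)|\le H\|w-w'\|. \tag{7}
$$

The second is a procedure FlowOracle$(c,w,\delta)$. For $c\in\mathbb R^{\bar E}$, $w\ge0$, and $\delta>0$, it returns $\hat f\in\mathcal F$ such that

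$$
c^\top f+h_w(f)\le c^\top\hat f+h_w(\hat f)-D_w(f,\hat f)+\delta\qquad\forall f\in\mathcal F. \tag{8}
$$

We give two such oracles. Both rely on

$$
\mathrm{kl}(a,b):=a\ln\frac ab-a+b\ge(\sqrt a-\sqrt b)^2\qquad(a\ge0,\ b>0), \tag{9}
$$

which follows from $\ln(a/b)\ge2(1-\sqrt{b/a})$ for $a>0$ and is an equality for $a=0$. The first oracle is the implicit computation of exponential path weights from [23], [13], [9].

**Lemma 2.** *There is a flow oracle of range $1+\ln|\bar{\mathscr P}|$ that runs in time $\mathcal O(m)$.*

*Proof.* Let $h_w(f)$ be $\|w\|$ times the largest Shannon entropy $\mathrm{Ent}(p)$ of a distribution $p$ on $\bar{\mathscr P}$ with edge marginals $f$. Then (7) holds. For $w=0$ we return a longest path with respect to $c$.

Otherwise let $\hat p_P$ be proportional to $\prod_{e\in P}\exp(c_e/\|w\|)$, and return the edge marginals $\hat f$ of $\hat p$. One pass in topological order computes, for each vertex, the sum of these products over all paths from a source to that vertex. A reverse pass does the same for paths to a sink. Up to normalization, $\hat f_e$ is the product of the first sum at the tail of $e$, the factor of $e$, and the second sum at its head.

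For every distribution $p$ with marginals $f$, substituting $\ln\hat p_P$ gives

$$
c^\top f+\|w\|\,\mathrm{Ent}(p)=c^\top\hat f+\|w\|\,\mathrm{Ent}(\hat p)-\|w\|\sum_P\mathrm{kl}(p_P,\hat p_P).
$$

The Euclidean triangle inequality yields $(\sqrt{f_e}-\sqrt{\hat f_e})^2\le\sum_{P\ni e}(\sqrt{p_P}-\sqrt{\hat p_P})^2$. With (9) this shows $D_w(f,\hat f)\le\|w\|\sum_P\mathrm{kl}(p_P,\hat p_P)$. Now (8) follows by choosing $p$ of largest entropy and using $\|w\|\,\mathrm{Ent}(\hat p)\le h_w(\hat f)$. □

The second oracle uses an entropy of the edge values. Such regularizers appear in online learning [17] and, with changing edge weights on trees, in [4]. We need the following result of van den Brand et al. [3, Theorem 1.1]. In a network with $m'$ arcs, integral demands and capacities bounded by $U'$, and integral costs bounded by $C'$, an exact minimum-cost flow can be computed deterministically in time $m'^{\,1+o(1)}\log U'\log C'$. As usual, this flow can be taken to be integral.

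Entropy-regularized flows are already known to be computable in almost-linear time [7, Section 10]. To cover all magnitudes of the input, we include a reduction to the linear case in the spirit of [14].

**Lemma 3.** *There is a flow oracle of range $2(1+\ln m)$ with the following cost. Let $C\ge\delta$ bound all $|c_e|$ and $w_e$, and let $M$ be the smallest power of two with $M\ge(16mC/\delta)^2$. A call solves $\log_2M$ minimum-cost flow problems, each with $\mathcal O(m\log M)$ arcs and integral data of magnitude $\mathcal O(M^2)$. It takes deterministic time $m^{1+o(1)}\log^{\mathcal O(1)}M$.*

*Proof.* Put $h_w(f):=2\sum_ew_ef_e\ln(1/f_e)$. We have $a\ln(1/a)\le a\ln m+1/m$ on $[0,1]$. Every edge lies on a maximal path, so $|w_e-w'_e|\le\|w-w'\|$. Together with (4), this proves (7).

Let $\phi(f):=-c^\top f-h_w(f)=\sum_e\phi_e(f_e)$, and let $f^*$ minimize $\phi$ on $\mathcal F$. If $w_e>0$, then $f^*_e>0$, because otherwise $\phi$ would have slope $-\infty$ in the direction of a path through $e$. First-order optimality and (9) give

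$$
\phi(f)-\phi(f^*)\ge2\sum_{e:\,w_e>0}w_e\,\mathrm{kl}(f_e,f^*_e)\ge2D_w(f,f^*).
$$

Suppose that $\phi(\hat f)\le\phi(f^*)+\delta/2$. Then (6) yields

$$
D_w(f,\hat f)\le\phi(f)-\phi(f^*)+\delta/2\le\phi(f)-\phi(\hat f)+\delta,
$$

which is (8). It remains to find such a flow $\hat f$.

Since $\int_0^1(1+\ln a)^2\,da=1$, the Cauchy–Schwarz inequality shows

$$
|\phi_e(a)-\phi_e(b)|\le3C\sqrt{|a-b|}\qquad(a,b\in[0,1]). \tag{10}
$$

Call $f\in\mathcal F$ a *grid flow* if $Mf$ is integral, and let $f^\circ$ minimize $\phi$ among grid flows. By the integrality of network flows, some grid flow differs from $f^*$ by at most $1/M$ on each edge. Hence $\phi(f^\circ)\le\phi(f^*)+3mC/\sqrt M$.

Given a grid flow $f$, let $\psi_e$ be the piecewise linear interpolation of $\phi_e$ at $0$, $1$, $f_e$, and those points $f_e\pm2^j/M$ with $j=0,1,\dots$ that lie in $[0,1]$. It is convex and satisfies $\psi_e\ge\phi_e$. One of the interpolation points has the form $b=f_e+\lambda(f_e^\circ-f_e)$ with $\frac12\le\lambda\le1$. The convexity of $\psi_e$ and of $\phi_e$ gives

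$$
\psi_e\Big(\frac{f_e+f^\circ_e}{2}\Big)-\phi_e(f_e)\le\frac{\phi_e(b)-\phi_e(f_e)}{2\lambda}\le\frac{\phi_e(f_e^\circ)-\phi_e(f_e)}{2}. \tag{11}
$$

Round all slopes down to multiples of $C/M$, keeping the values at $0$. This lowers $\sum_e\psi_e$ by at most $mC/M$. Replace each edge by one parallel arc per linear piece, and add a common source and a common sink. Scale flows by $M$ and slopes by $M/C$. By (10), minimizing the rounded function is now a minimum-cost flow problem of the stated size. Its integral optimum gives a grid flow $f'$, and (11) implies

$$
\phi(f')-\phi(f^\circ)\le\tfrac12\big(\phi(f)-\phi(f^\circ)\big)+mC/M .
$$

We start from any path, whose gap to $f^\circ$ is at most $3mC$ by (10). After $\log_2M$ rounds the gap is at most $5mC/M$. The gap to $f^*$ is then at most $8mC/\sqrt M\le\delta/2$. □

### C. Overall Algorithm

Algorithm 1 describes one phase. In iteration $t$ it works with the linearization

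$$
\ell_t(z):=d(x_{t-1})+J(x_{t-1})(z-x_{t-1}).
$$

The vector $c_t$ accumulates linearized delays and $s_t$ accumulates weighted gradients. Line 4 predicts the next flow by the previous one, as in optimistic online learning [19]. Gradients are taken at the running average $x_t$, as in [8], [24]. Since this average moves slowly, so do the matrices $J_t$.

**Algorithm 1** Phase$(x_0,\Delta,L)$

**Input:** $x_0\in Q$ with $F(x_0)\le1+\Delta$, a number $L$ valid for $\Delta$, and a flow oracle of range $H$.

1. Set $N\leftarrow\lceil600HL/\Delta\rceil$, $\delta\leftarrow L/N$, $c_0\leftarrow0$, $s_0\leftarrow0$. Choose any $f_0\in\mathcal F$.
2. **for** $t=1,\dots,N$ **do**
3. &emsp; $J_t\leftarrow J(x_{t-1})$, $\ A_t\leftarrow|J_t|$, $\ w_t\leftarrow A_t\mathbf 1$
4. &emsp; $z_t\leftarrow\arg\min_{z\in Q}\ (s_{t-1}+J_t^\top f_{t-1})^\top z+f_{t-1}^\top A_tz^2$
5. &emsp; $c_t\leftarrow c_{t-1}+\ell_t(z_t)$
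6. &emsp; $f_t\leftarrow$ FlowOracle$(c_t-A_tz_t^2,\ 45w_t,\ \delta)$
7. &emsp; $s_t\leftarrow s_{t-1}+J_t^\top f_t$
8. &emsp; $x_t\leftarrow x_{t-1}+(z_t-x_{t-1})/(N+t)$
9. &emsp; **if** $F(x_t)>1+\frac{3N\Delta}{2(N+t)}$ **then reject** the budget
10. **return** $x_N$

Line 4 separates over the gates into problems $\min\{q_gz_g+v_gz_g^2:|z_g|\le1\}$ with $v_g\ge0$. A solution is $-q_g/(2v_g)$ clipped to $[-1,1]$, or $-\mathrm{sign}(q_g)$ if $v_g=0$. An iteration therefore needs one evaluation, one oracle call, and $\mathcal O(T_{jac})$ further time.

By line 9, a returned point satisfies $F(x_N)\le1+\frac34\Delta$. Algorithm 2 repeats phases until the accuracy $\epsilon'$ is reached. It starts at the smallest sizes, where $F(-\mathbf 1)\le\rho$.

**Algorithm 2** TestBudget$(B,\epsilon')$

1. $x\leftarrow-\mathbf 1$, $\ \Delta\leftarrow\rho$
2. **while** $\Delta>\epsilon'$ **do**
3. &emsp; $x\leftarrow$ Phase$(x,\Delta,L)$ with $L$ valid for $\Delta$; **reject** if the phase rejects
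4. &emsp; $\Delta\leftarrow\frac34\Delta$
5. **return** $x$

### D. Analysis of a Phase

We have to show that a feasible budget is never rejected. The main step is a bound on the accumulated delays whose error term does not grow with the number of iterations.

**Lemma 4.** *If Algorithm 1 executes iteration $t$, then for all $f\in\mathcal F$ and $x^*\in Q$,*

$$
f^\top c_t\le\sum_{i=1}^tf_i^\top\ell_i(x^*)+295HL .
$$

*Proof.* By the input condition and line 9, we have $F(x_{i-1})\le1+2\Delta$ for $i\le t$. Moreover, $\|x_i-x_{i-1}\|_\infty\le2/N\le\Delta/L$. With $\eta:=2L/N$, validity gives

$$
\|J_i\|\le L\quad(i\le t),\qquad\|J_{i+1}-J_i\|\le\eta\quad(i<t). \tag{12}
$$

The same bounds hold for $A_i$ and for $w_i$ in place of $J_i$. Define

$$
\begin{aligned}
\Gamma_i(f)&:=f^\top(c_i-A_iz_i^2)+h_{45w_i}(f),\\
\Phi_i&:=\Gamma_i(f_i)-s_i^\top z_i,\\
\Psi_i&:=\Phi_i+25D_{w_i}(f_i,f_{i-1}).
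\end{aligned}
$$

We first record the optimality conditions of lines 6 and 4. By (8),

$$
\Gamma_i(f)\le\Gamma_i(f_i)-45D_{w_i}(f,f_i)+\delta\qquad\forall f\in\mathcal F. \tag{13}
$$

The objective in line 4 is a convex quadratic. Its value at any $z\in Q$ therefore exceeds its minimum by at least $f_{i-1}^\top A_i(z-z_i)^2$. Its linear coefficient equals $s_i-J_i^\top(f_i-f_{i-1})$. Hence

$$
\begin{aligned}
s_i^\top(z_i-z)\le{}&-(f_i-f_{i-1})^\top J_i(z-z_i)\\
&+f_{i-1}^\top A_i(z^2-z_i^2)-f_{i-1}^\top A_i(z-z_i)^2 .
\end{aligned}\tag{14}
$$

Next we bound $\Psi_{i+1}-\Psi_i$ for $1\le i<t$. By (4), (7), and (12),

$$
\Gamma_{i+1}(f_{i+1})\le\Gamma_i(f_{i+1})+f_{i+1}^\top\ell_{i+1}(z_{i+1})-f_{i+1}^\top A_i(z_{i+1}^2-z_i^2)+(1+45H)\eta .
$$

By line 7,

$$
s_i^\top z_i-s_{i+1}^\top z_{i+1}=s_i^\top(z_i-z_{i+1})-f_{i+1}^\top J_{i+1}z_{i+1}.
$$

We add these two relations, apply (13) with $f=f_{i+1}$, and apply (14) with $z=z_{i+1}$. Since $\ell_{i+1}(z)-J_{i+1}z=\ell_{i+1}(0)$, we obtain

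$$
\Phi_{i+1}-\Phi_i\le f_{i+1}^\top\ell_{i+1}(0)-45D_{w_i}(f_{i+1},f_i)+R+(1+45H)\eta+\delta, \tag{15}
$$

where, with $\zeta:=z_{i+1}-z_i$,

$$
R:=-(f_i-f_{i-1})^\top J_i\zeta-(f_{i+1}-f_{i-1})^\top A_i(z_{i+1}^2-z_i^2)-f_{i-1}^\top A_i\zeta^2 .
$$

We have $|z_{i+1}^2-z_i^2|\le2|\zeta|$. Apply Lemma 1 with $f=f_{i-1}$ to the first two terms of $R$. The multiples of $f_{i-1}^\top A_i\zeta^2$ cancel, because $\frac13+\frac23=1$. With (6) this leaves

$$
\begin{aligned}
R&\le5D_{w_i}(f_i,f_{i-1})+10D_{w_i}(f_{i+1},f_{i-1})\\
&\le25D_{w_i}(f_i,f_{i-1})+20D_{w_i}(f_{i+1},f_i).
\end{aligned}
$$

From $(\sqrt a-\sqrt b)^2\le a+b$, (4), and (12) we also get $D_{w_{i+1}}(f_{i+1},f_i)\le D_{w_i}(f_{i+1},f_i)+2\eta$. Thus (15) gives

$$
\Psi_{i+1}-\Psi_i\le f_{i+1}^\top\ell_{i+1}(0)+(51+45H)\eta+\delta\le f_{i+1}^\top\ell_{i+1}(0)+\frac{193HL}{N}.
$$

In the first iteration, $h_{45w_1}(f_1)\le45HL$ and $D_{w_1}(f_1,f_0)\le2L$. Therefore $\Psi_1\le f_1^\top\ell_1(0)+95HL$, and summation yields

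$$
\Phi_t\le\Psi_t\le\sum_{i=1}^tf_i^\top\ell_i(0)+288HL. \tag{16}
$$

Finally, the nonnegativity of $h$, (13), and $\delta\le L$ show

$$
f^\top c_t\le\Gamma_t(f)+L\le\Phi_t+s_t^\top z_t+2L .
$$

Inequality (14) with $z=x^*$, together with (4), gives $s_t^\top z_t\le s_t^\top x^*+5L$. The claim follows from (16) and the identity $\sum_{i\le t}f_i^\top\ell_i(0)+s_t^\top x^*=\sum_{i\le t}f_i^\top\ell_i(x^*)$. □

**Lemma 5.** *If $B\ge B^\star$, then Algorithm 1 does not reject.*

*Proof.* Choose $x^*\in Q$ with $F(x^*)\le1$. Convexity gives $f_i^\top\ell_i(x^*)\le f_i^\top d(x^*)\le1$ for every $i$.

Let $t$ be an executed iteration and let $f\in\mathcal F$. For $i\le t$, integrating (5) along the segment from $x_{i-1}$ to $x_i$ yields

$$
f^\top d(x_i)\le f^\top\ell_i(x_i)+\frac L2\|x_i-x_{i-1}\|_\infty^2\le f^\top\ell_i(x_i)+\frac{2L}{(N+i)^2}.
$$

By line 8 we have $(N+i)\,\ell_i(x_i)=(N+i-1)\,d(x_{i-1})+\ell_i(z_i)$. We multiply the inequality by $N+i$, sum over $i$, and apply Lemma 4:

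$$
(N+t)f^\top d(x_t)\le Nf^\top d(x_0)+f^\top c_t+2L\le N(1+\Delta)+t+297HL .
$$

The choice of $N$ ensures $297HL\le N\Delta/2$. Maximizing over $f$ gives $F(x_t)\le1+\frac{3N\Delta}{2(N+t)}$. □

### E. Running Time Analysis

**Lemma 6.** *Under A1–A6, the number $L=\Lambda$ is valid for every $\Delta\le\rho$ and every budget $B\ge power(l)$.*

*Proof.* Put $\kappa:=\hat Ku_{\max}^2/4$. By (3), A4, and A5, the gradient $\nabla d_e$ is $K_e$-Lipschitz, where $K_e:=\kappa d_{\min}/T$ for $e\in E$ and $K_{e_0}:=\kappa$. Feasibility and A6 imply $|P|\,d_{\min}\le T$ for $P\in\mathscr P$. Hence $\sum_{e\in P}K_e\le\kappa$ for all $P\in\bar{\mathscr P}$, which proves the second inequality in (5).

At the point $z:=-\mathrm{sign}(\nabla d_e(0))\in Q$ we have

$$
0\le d_e(z)\le d_e(0)-\|\nabla d_e(0)\|_1+K_e/2 .
$$

It follows that $\|\nabla d_e(x)\|_1\le d_e(0)+\frac32K_e$ for all $x\in Q$. Summing along paths gives $\|J(x)\|\le F(0)+\frac32\kappa\le\max\{\rho,\hat U\}+\frac32\kappa\le\Lambda$. □

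A binary search over the budget, as in [9], now gives our main result.

**Theorem 7.** *Assume A1–A6, $0<\epsilon\le1$, and that (2) is feasible. Let*

$$
I:=\frac{\rho+\hat U+\hat Ku_{\max}^2}{\epsilon}\,\log\Big(2+\frac{\log\hat U}{\epsilon}\Big).
$$

*An $\epsilon$-solution can be computed deterministically within either of the following bounds:*

*a) time $\mathcal O\big(I\cdot T_{jac}\cdot\log(|\mathscr P|+1)\big)$;*

*b) $\mathcal O(I\log m)$ evaluations and time*

$$
\mathcal O\Big(I\log m\cdot\big(T_{jac}+m^{1+o(1)}\log^{\mathcal O(1)}(mI)\big)\Big).
$$

*Proof.* Let $\epsilon':=\epsilon/3$ and run Algorithm 2 with $L=\Lambda$. A phase has $\mathcal O(H\Lambda/\Delta)$ iterations. The values of $\Delta$ decrease geometrically and exceed $\epsilon'$, so a test takes $\mathcal O(H\Lambda/\epsilon)$ iterations. If the test rejects, then $B<B^\star$ by Lemma 5. Otherwise it returns $x$ with $F(x)\le1+\epsilon'$.

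Consider the budgets $B_j:=(1+\epsilon')^j\,power(l)$, from $j=0$ up to the first index with $B_j\ge power(u)$. There are $\mathcal O(1+\epsilon^{-1}\log\hat U)$ of them, and the last one is accepted. Binary search finds an accepted budget $B_j$ such that $j=0$ or $B_{j-1}$ is rejected. In both cases $B_j\le(1+\epsilon')B^\star$.

The sizes returned for $B_j$ have path delays at most $(1+\epsilon')T$ and power at most $(1+\epsilon')^2B^\star\le(1+\epsilon)B^\star$. All tests together take $\mathcal O(HI)$ iterations.

Part a) follows with the oracle of Lemma 2. For b) we use Lemma 3. Each entry of $\ell_t(z_t)$ has absolute value at most $1+2\Delta+2L\le5L$. We can therefore take $C=6NL$ in every oracle call. Then $C/\delta=6N^2$ and $\log M=\mathcal O(\log(mI))$. □

Any exact minimum-cost flow algorithm can be used in Lemma 3. A recent preprint of Wice [25, Theorem 2.1] gives expected time $(n'+m')\log^{\mathcal O(1)}(n'+W)$ for $n'$ vertices, $m'$ arcs, and integral data bounded by $W$. With that algorithm, b) holds in expectation with $m$ in place of $m^{1+o(1)}$. None of our theorems depends on it.

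### F. Posynomial Delays and the RC-Delay Model

A *posynomial of degree at most $k$* is a sum of terms $b\prod_gy_g^{a_g}$ with $b>0$ and $\sum_g|a_g|\le k$. In this section we keep A1 and drop A2–A6. We assume instead that all delays and the power are posynomials of degree at most $k$, and that the power is positive and nondecreasing.

In place of (3) we use the logarithmic parametrization [11]

$$
y_g(x):=\sqrt{l_gu_g}\,(u_g/l_g)^{x_g/2}.
$$

Then every $d_e$ has the form

$$
d_e(x)=\sum_jb_{ej}\exp(a_{ej}^\top x),\qquad b_{ej}>0,\qquad\|a_{ej}\|_1\le\sigma:=\max\Big\{1,\frac k2\ln u_{\max}\Big\}.
$$

These functions are nonnegative and convex, so Sections III-A to III-D apply.

**Lemma 8.** *In the posynomial model, $L=2\sigma^2(1+2\Delta)$ is valid for every $\Delta>0$.*

*Proof.* We have $\|\nabla d_e(x)\|_1\le\sigma d_e(x)$. If $\|x'-x\|_\infty\le\Delta/L\le1/\sigma$, then $|a_{ej}^\top(x'-x)|\le\sigma\|x'-x\|_\infty\le1$. Since $|\exp(r)-1|\le2|r|$ for $|r|\le1$, we obtain

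$$
\|\nabla d_e(x')-\nabla d_e(x)\|_1\le2\sigma^2d_e(x)\,\|x'-x\|_\infty .
$$

Summing both estimates along paths and using $F(x)\le1+2\Delta$ gives (5). □

**Theorem 9.** *For feasible instances of the posynomial model and $0<\epsilon\le1$, both bounds of Theorem 7 hold with*

$$
I:=\sigma^2\Big(\sigma+\frac1\epsilon\Big)\log\Big(2+\frac\sigma\epsilon\Big).
$$

*Proof.* Each term varies by a factor of at most $\exp(2\sigma)$ on $Q$. As the instance is feasible, we may take $\rho=\hat U=\exp(2\sigma)$. Run Algorithm 2 with $L$ from Lemma 8. There are $\mathcal O(\sigma)$ phases with $\Delta\ge1$, and each has $\mathcal O(H\sigma^2)$ iterations. A phase with $\Delta<1$ has $\mathcal O(H\sigma^2/\Delta)$ iterations, and these sum to $\mathcal O(H\sigma^2/\epsilon)$. The rest of the proof of Theorem 7 is unchanged. □

An RC delay is a nonnegative combination of terms $1$, $1/y_g$, $y_{g'}$, and $y_{g'}/y_g$ [9, Section III-G]. With linear power functions we therefore have $k=2$ and $\sigma=\max\{1,\ln u_{\max}\}$. The number of iterations does not depend on the resistances, the capacitances, the smallest delay, or the fan-out. The time $T_{jac}$ is linear in $m$ and the number of terms, so it is $\mathcal O(m)$ for bounded fan-out. In that case the total time is

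$$
\frac{m^{1+o(1)}}{\epsilon}\,\log^{\mathcal O(1)}\frac{2u_{\max}}{\epsilon}.
$$

## IV. A Lower Bound

For $\Lambda=\mathcal O(1)$, Theorem 7b uses $\mathcal O(\epsilon^{-1}\log(2/\epsilon)\log m)$ evaluations. We show that the exponent of $\epsilon$ is optimal under A1–A6. The construction is that of Guzmán and Nemirovski [12]. We only verify that it yields feasible sizing instances with a cycle time that is fixed in advance.

We use [12, Proposition 1] for the maximum norm. Let $n\ge2$, let $\chi>0$, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Then there is a convex function $S[\varphi]$ with $\varphi-\chi\le S[\varphi]\le\varphi$ whose gradient is $\mathcal O(\chi^{-1}\ln n)$-Lipschitz. Near any point $x$, it depends only on the restriction of $\varphi$ to the ball of radius $\chi$ around $x$.

**Theorem 10.** *There is a constant $\Lambda_0$ such that the following holds for all sufficiently small $\epsilon$. Consider a deterministic algorithm that accesses the delays only through evaluations in $X$ and finds an $\epsilon$-solution of every feasible instance satisfying A1–A6 with $\Lambda\le\Lambda_0$. On some instance with $m=\mathcal O(1/\epsilon)$, it makes $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$ evaluations.*

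*Proof.* Let $n\ge2$ be the largest integer with $\beta:=1/(8n\ln n)\ge4\epsilon$. Put $\gamma:=1/(2n)$ and $\chi:=\gamma/4$. Take $X=[1,3]^n$, $x=y-2\cdot\mathbf 1$, $power(y)=\sum_gy_g$, and $T=2-\beta$. The timing graph consists of $n$ disjoint edges. Each has delay $2+\beta S[\varphi](x)$, for a function $\varphi$ that we construct below.

Suppose that the algorithm makes fewer than $n$ evaluations. We may assume that it evaluates at $x^1,\dots,x^{n-1}$ and returns $x^n$. When $x^i$ is known, choose $g_i\notin\{g_1,\dots,g_{i-1}\}$ with $|x^i_{g_i}|$ largest. Choose $\xi_i\in\{-1,1\}$ with $\xi_ix^i_{g_i}=|x^i_{g_i}|$, and answer the evaluation according to

$$
\varphi_i(x):=\max_{j\le i}\big(\xi_jx_{g_j}-(j-1)\gamma\big).
$$

At $x^i$, each term with $j>i$ is at least $\gamma$ below term $i$. Thus $\varphi_n=\varphi_i$ on the ball of radius $\gamma/2>\chi$ around $x^i$, and all answers are consistent with $\varphi:=\varphi_n$.

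On $X$ the delays lie in $[1,3]$, and $K_D=\mathcal O(\beta\chi^{-1}\ln n)=\mathcal O(1)$. Hence A1–A6 hold with absolute constants. The point with $x_{g_j}=-\xi_j$ for all $j$ has $\varphi_n(x)=-1$, so the instance is feasible. However, $S[\varphi_n](x^n)\ge-(n-1)\gamma-\chi\ge-\frac12$. The returned sizes therefore have delay at least

$$
2-\beta/2>(1+\beta/4)(2-\beta)\ge(1+\epsilon)T,
$$

a contradiction. □

These delays depend on all gates. The theorem makes no claim about the RC-delay model.

## V. Comparison to the Resource Sharing Algorithm

Table I compares the bounds when $T_{grad}$ and $T_{jac}$ are $\mathcal O(m)$.

| Algorithm | Technology | Netlist | Accuracy |
|---|---|---|---|
| [9, Theorem 6] | $u_{\max}^2\hat K\rho\,\hat U$ | $m\log\lvert\mathscr P\rvert$ | $\epsilon^{-3}$ |
| [9, Theorem 11] | $u_{\max}^2\hat K$ | $m^2\log m$ | $\epsilon^{-3}$ |
| Theorem 7a | $u_{\max}^2\hat K+\rho+\hat U$ | $m\log\lvert\mathscr P\rvert$ | $\epsilon^{-1}$ |
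| Theorem 7b | $u_{\max}^2\hat K+\rho+\hat U$ | $m^{1+o(1)}$ | $\epsilon^{-1}$ |
| Theorem 9, RC delays | $\log^3(2u_{\max})$ | $m^{1+o(1)}$ | $\epsilon^{-1}$ |

*Table I. Each running time bound is the product of the three entries. The common factor for the budget search is omitted, as is $\log^{\mathcal O(1)}I$ in the last two rows.*

Two points about the smoothness assumptions need comment. We argue with Hessians; the general case follows by mollification.

First, [9] states A5 for the sum of all delays. This implies our version. By convexity, the Hessian of each summand lies between zero and the Hessian of the sum in the semidefinite order. The $\ell_\infty$-to-$\ell_1$ norm of a positive semidefinite matrix is the maximum of its quadratic form on the cube, so it is monotone in this order.

Second, the proof of [9, Theorem 3] writes the Lipschitz constant with the maximum norm for both points and gradients. The conditional gradient estimate that it invokes [15] requires the dual norm for gradients, and this is the convention we adopted.

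Suppose instead that $K_P$ and $K_D$ are given for the maximum norm on both sides, and that each delay depends on at most $\tau$ gates. Then the Hessian of the sum of delays, and hence that of each summand, has eigenvalues at most $K_D$. Our A4 and A5 follow with $nK_P$ and $\tau K_D$. Since $power(l)$ grows linearly with $n$, the resulting $\hat K$ is still independent of the netlist when $\tau$ is bounded. Theorem 9 involves no Lipschitz constants and is unaffected by this choice.

## VI. Conclusion

For fixed technology constants and linear-time evaluations, feasible instances of smooth convex gate sizing can be approximated in time almost linear in the timing graph and nearly linear in $1/\epsilon$. The improvement in $\epsilon$ comes from making one primal-dual step per linearization. The dependence on the number of paths is removed by an edge entropy that is weighted by the current sensitivities.

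We have not implemented the algorithm or optimized its constants. The variant of Theorem 7a needs only topological traversals and sparse matrix-vector products, which makes it the natural candidate for experiments. It remains open whether the RC-delay model admits a smaller exponent of $1/\epsilon$ in almost-linear time.
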